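# THE EUCLIDEAN DISTORTION OF MIN-MAX BREGMAN DIVERGENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable Bregman divergence can be symmetrized by averaging or by a min-max procedure. We ask how accurately the min-max divergence of vectors can be represented by squared distances in a Hilbert space, under an arbitrary nonlinear map. For every $C^2$ generator with $f''>0$ on an interval, we show that the best factor valid in all dimensions equals the value of a problem about scalars. When the averaged divergence is a squared Hilbert distance, it is an optimal representation. In particular, over all finite alphabets, the square root of the capacity of two probability vectors has Euclidean distortion exactly $\sqrt{2/(e\log 2)}$. For the min-max Itakura-Saito metric in unbounded dimension the distortion is exactly $\sqrt2$. Between scalars, both metrics embed isometrically. Unless $f$ is quadratic, no positive power of the min-max divergence embeds isometrically in all dimensions.

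**Key words.** Bregman divergence, capacity, Jensen-Shannon divergence, Hilbert space embedding, distortion

**AMS subject classifications.** 46B85, 94A17, 26D15

## 1. Introduction

Bregman divergences are widely used to compare data, but in general they are not symmetric. Chen, Chen and Rao studied two ways of turning them into metrics. The first averages the divergences of two points from their midpoint [6]. The second takes the radius of the smallest Bregman ball containing both points [7]. For the Kullback-Leibler divergence, the first gives the Jensen-Shannon divergence $JS$, and the second gives the capacity $C$ of a channel with two inputs. For an exponential family, the second gives the Chernoff information [12]. It is proved in [7] that $C^{1/e}$ is a metric, as is the square root of the min-max Itakura-Saito distance.

The motivation in [7] was nearest neighbor search. For this purpose, and for kernel methods, it is useful to have Euclidean coordinates as well as a triangle inequality. Averaging often provides them. The metric $\sqrt{JS}$ of [8] embeds isometrically in Hilbert space [9], and other averaged divergences with this property are studied in [3]. It is natural to ask how close the min-max procedure comes to having such coordinates.

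The closest earlier results compare the two procedures directly. With natural logarithms,
$$JS\le C\le \frac{2}{e\log 2}\,JS. \tag{1.1}$$
The upper bound goes back to Majani and Rumsey; see [11, 15]. Akopyan, Edelsbrunner, Virk and Wagner [4] give tight bounds between the two divergences, and consider the same question for a second Bregman divergence. The sharpness of (1.1) concerns one particular embedding. It leaves open whether a different map does better, or is even isometric.

In this paper we show that no map does better in all dimensions. More generally, let $f$ be a $C^2$ generator with $f''>0$, and let $J$ and $m$ be its averaged and min-max divergences between scalars. We prove that the squared Euclidean distortion of the vector min-max distance, over all dimensions, is the infimum of those $D$ for which some squared Hilbert distance $k$ between scalars satisfies
$$m/D\le k\le J.$$
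Thus the averaged divergence appears in the answer although it does not appear in the question. We evaluate the infimum for the power generators with exponent less than $2$, which include $x\log x$ and $-\log x$, and for $e^x$. We neither assume nor prove a triangle inequality for the square root of the vector divergence, since distortion is defined without one.

The lower bound uses the orthogonal decomposition of functions on a product space [13, Chapter 8]. Fourier analytic proofs of nonembeddability are developed in [10]. Asymmetric noise was applied to Bregman divergences in [2], to prove lower bounds for data structures. Here we compare a stationary, non-reversible noise with its symmetrization. The min-max divergence distinguishes the two, while at a suitable scale a Hilbert space cannot.

The rest of the paper is arranged as follows. Section 2 formulates the problem. Section 3 gives isometric embeddings of the two classical min-max metrics between numbers. Section 4 proves the formula for vectors, evaluates it, and treats other powers of the divergence. Two longer proofs are in the appendix.

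## 2. Preliminaries and problem formulation

We use the following notation.

- $\Omega$ is an open interval, and $f\in C^2(\Omega)$ satisfies $f''>0$.
- $B_f(x,z)=f(x)-f(z)-(x-z)f'(z)$ is the Bregman divergence.
- $p\in[0,1]$ and $q=1-p$.
- $\Delta_n$ is the set of probability vectors with $n$ components.

**Definition 2.1.** For $x,y\in\Omega$ put
$$J_p(x,y)=pf(x)+qf(y)-f(px+qy),\qquad J=J_{1/2},\qquad m=\max_pJ_p .$$
For $x,y\in\Omega^n$ put
$$J_p(x,y)=\sum_{i=1}^nJ_p(x_i,y_i),\qquad M(x,y)=\max_pJ_p(x,y).$$

By [7, Theorem 2.9], $M(x,y)$ is the radius of the smallest Bregman ball containing $x$ and $y$. For numbers $x\ne y$ we have $m(x,y)=B_f(x,z)$, where $f'(z)=(f(x)-f(y))/(x-y)$ [7, Lemma 2.5]. When $f=x\log x$ we also allow zero components, by continuity. Then $M=C$ on $\Delta_n$.

The function $p\mapsto J_p(x,y)$ is concave, and $J_p(y,x)=J_q(x,y)$. For numbers, two integrations by parts give
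$$J_p(x,y)=(x-y)^2\int_0^1\Gamma(p,s)\,f''(y+s(x-y))\,ds, \tag{2.1}$$
where $\Gamma(p,s)=\min(p,s)(1-\max(p,s))$. Note that $\int_0^1\Gamma(p,s)\,ds=pq/2$ and $\Gamma(p,s)\le2\Gamma(\frac12,s)$. Hence
$$\rho(f):=\sup_{x\ne y}\frac{m(x,y)}{J(x,y)}\in[1,2].$$

### 2.1. Euclidean kernels and distortion

We call a function $K$ on $X\times X$ *Euclidean* if $K(x,y)=\|\varphi(x)-\varphi(y)\|^2$ for some map $\varphi$ of $X$ into a real Hilbert space. By Schoenberg's theorem [14], a symmetric $K$ vanishing on the diagonal is Euclidean if and only if
$$\sum_{i,j}c_ic_jK(x_i,x_j)\le0\quad\text{whenever}\quad\sum_ic_i=0. \tag{2.2}$$
Sums, positive mixtures and pointwise limits of Euclidean kernels are therefore Euclidean.

**Definition 2.2.** For a symmetric function $G\geq 0$ on $X\times X$ vanishing on the diagonal, let
$$D(X,G)=\inf\{D\ge1:\ G/D\le K\le G\text{ for some Euclidean }K\},$$
with $\inf\emptyset=\infty$. Put $D_n(f)=D(\Omega^n,M)$ and $D_\infty(f)=\sup_nD_n(f)$.

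Thus $\sqrt{D(X,G)}$ is the Euclidean distortion of $\sqrt G$. Appending a fixed component shows that $D_n(f)$ is nondecreasing in $n$. Our problem is to find $D_\infty(f)$.

The following criterion is known; compare [3, 5].

**Lemma 2.3.** *If $f''(x)=\int e^{tx}\,d\nu(t)$ on $\Omega$ for a positive measure $\nu$, then $J$ is Euclidean on $\Omega$.*

*Proof.* By (2.1) and Tonelli's theorem,
$$J(x,y)=\frac12\int\Big(\frac{e^{tx/2}-e^{ty/2}}{t}\Big)^2d\nu(t),$$
where the quotient at $t=0$ is understood as a limit. ∎

### 2.2. Examples

For $\alpha<2$, let $f_\alpha$ be a generator on $(0,\infty)$ with $f_\alpha''(x)=x^{\alpha-2}$. We take $f_1=x\log x$, $f_0=-\log x$, and $f_\alpha=x^\alpha/(\alpha(\alpha-1))$ otherwise. Since $x^{\alpha-2}$ is a positive multiple of $\int_0^\infty e^{-tx}t^{1-\alpha}dt$, Lemma 2.3 applies to each $f_\alpha$. It also applies to $e^x$.

For $f=x\log x$ we have $J_p(\lambda x,\lambda y)=\lambda J_p(x,y)$ and $J_p(1,0)=-p\log p$. Also, $J_p(1,y)$ decreases in $y\in[0,1]$. Therefore
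$$m(1,0)=\frac1e,\qquad J(1,0)=\frac{\log2}{2},\qquad m(x,y)\le\frac{\max(x,y)}e . \tag{2.3}$$

## 3. Euclidean embedding in the case of numbers

We first show that the two classical examples have no distortion in dimension one. The proof of the following lemma is in the appendix.

**Lemma 3.1.** *The function*
$$\psi(u)=\frac2e\cosh u-\exp(u\coth u-1)+\frac u{\sinh u}$$
*is positive definite on $\mathbb R$.*

**Theorem 3.2.** *For $f=x\log x$ and for $f=-\log x$, the kernel $m$ is Euclidean on $(0,\infty)$.*

*Proof.* Write $u=\frac12\log(x/y)$.

For $f=x\log x$, the center is $z=\sqrt{xy}\exp(u\coth u-1)$. Evaluating $B_f(x,z)$ gives
$$m(x,y)=\sqrt{xy}\Big(\exp(u\coth u-1)-\frac u{\sinh u}\Big)=\frac{x+y}e-\sqrt{xy}\,\psi(u). \tag{3.1}$$
The term $(x+y)/e$ contributes nothing to the sum in (2.2). The other term contributes a nonpositive amount by Lemma 3.1.

For $f=-\log x$, the center is $z=\sqrt{xy}\,(\sinh u)/u$, and
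$$m(x,y)=u\coth u-1+\log\frac{\sinh u}u=\sum_{j\ge1}\Big[\frac{2u^2}{u^2+\pi^2j^2}+\log\Big(1+\frac{u^2}{\pi^2j^2}\Big)\Big].$$
Each summand is a positive mixture of the functions $1-e^{-\lambda u^2}$, $\lambda>0$. These are Euclidean kernels in the variables $\log x,\log y$. ∎

**Remark 3.3.** For these two generators, the coordinatewise divergence $\sum_ia_i\,m(x_i,y_i)$ of [7, Theorem 3.10] is consequently Euclidean in every dimension. The distortion found below is caused by the use of one weight $p$ for all components.

## 4. Euclidean distortion in the case of vectors

### 4.1. Reduction to numbers

Let $S\subset\Omega$ be finite, with $|S|\ge2$. A *flow* on $S$ is a function $w:S\times S\to[0,1]$, vanishing on the diagonal, such that
$$\sum_yw(x,y)=\sum_yw(y,x)\le1\quad\text{for every }x\in S.$$
Write
$$\langle w,k\rangle=\sum_{x,y}w(x,y)k(x,y),\qquad \Phi(w)=\max_p\,\langle w,J_p\rangle .$$

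The next lemma turns an arbitrary embedding of $S^N$ into an embedding of $S$. A flow describes a random perturbation of the components which preserves the uniform distribution. Up to a common factor, the perturbation moves a vector by about $\Phi(w)$ in the divergence $M$. At a well chosen noise level, its effect in Hilbert space is almost linear in $w$. The proof is in the appendix.

**Lemma 4.1.** *Let $\ell\ge1$ be an integer, $N=4^\ell$, $D\geq1$ and $\mu=\max_{S\times S}m$. Suppose that $K$ is Euclidean on $S^N$ and $M/D\le K\le M$. Then there is a Euclidean kernel $k$ on $S$ such that every flow $w$ on $S$ satisfies*
$$\frac{\Phi(w)}D-\delta\le\langle w,k\rangle\le\Phi(w)+\delta,\qquad\text{where }\ \delta=\mu\Big(\frac{8|S|}\ell+\frac{|S|^2}{2^{\ell/2}}\Big). \tag{4.1}$$
*For $f=x\log x$, the set $S$ may contain $0$.*

**Theorem 4.2.** *Let $f\in C^2(\Omega)$ and $f''>0$. Then*
$$D_\infty(f)=\inf\{D\geq 1:\ m/D\le k\le J\text{ for some Euclidean kernel }k\text{ on }\Omega\}. \tag{4.2}$$

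*Proof.* Given $k$ as in (4.2), the kernel $K(x,y)=\sum_ik(x_i,y_i)$ is Euclidean on $\Omega^n$, and
$$K\le J_{1/2}\le M\le\sum_im(x_i,y_i)\le DK .$$
Hence $D_\infty(f)$ is at most the infimum.

Conversely, suppose $D_\infty(f)<D<\infty$, and fix a finite set $S$. For every $\ell$, Lemma 4.1 gives a kernel $k_\ell$ with error $\delta_\ell$, and $\delta_\ell\to0$. Take the flow equal to $1$ at $(x,y)$ and $(y,x)$, and to zero elsewhere. By concavity and symmetry in $p$, it has $\Phi(w)=2J(x,y)$. Thus $k_\ell\le J+\delta_\ell/2$. A subsequence converges to a Euclidean kernel $k_S$ on $S$ such that
$$k_S\le J,\qquad \langle w,k_S\rangle\ge\Phi(w)/D\quad\text{for all flows }w\text{ on }S .$$

Extend each $k_S$ by zero to $\Omega\times\Omega$, and order the finite sets $S$ by inclusion. This net has a cluster point $k$ in the compact space $\prod_{x,y}[0,J(x,y)]$. Each inequality above, and each instance of (2.2), is a closed condition on finitely many values. So $k$ is Euclidean, $k\le J$, and $\langle w,k\rangle\ge\Phi(w)/D$ for every finitely supported flow.

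It remains to prove $k\ge m/D$. Fix $x\ne y$ and an integer $r\ge2$, and put $z_i=y+\frac ir(x-y)$. Let $w$ equal $1$ on the edges of the directed cycle
$$x\to y=z_0\to z_1\to\dots\to z_r=x,$$
and zero elsewhere. This flow makes one long jump and returns by short steps. Since all $J_p$ are nonnegative, $\Phi(w)\ge m(x,y)$. Let $A$ be the maximum of $f''$ between $x$ and $y$. By (2.1),
$$\frac{m(x,y)}D\le\langle w,k\rangle\le k(x,y)+\sum_{i=0}^{r-1}J(z_i,z_{i+1})\le k(x,y)+\frac{A(x-y)^2}{8r}.$$
Letting $r\to\infty$ completes the proof. ∎

**Corollary 4.3.** *We have*
$$\max\{\rho(f),\,D(\Omega,J)\}\le D_\infty(f)\le\rho(f)\,D(\Omega,J).$$
*In particular, if $J$ is Euclidean on $\Omega$, then $D_\infty(f)=\rho(f)$. In that case the averaged divergence is an optimal Euclidean approximation of $M$ over all dimensions.*

*Proof.* If $m/D\le k\le J$, then $m\le DJ$ and $J/D\le k\le J$. Conversely, if $J/D\le k\le J$, then $k\ge m/(\rho(f)D)$. ∎

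### 4.2. Exact values

**Theorem 4.4.** *For the generators $f_\alpha$ on $(0,\infty)$,*
$$D_\infty(f_\alpha)=\begin{cases}2,&\alpha\le0,\\[4pt] \dfrac{2}{e\log2},&\alpha=1,\\[10pt] \dfrac{2(\alpha-1)\,\alpha^{\alpha/(1-\alpha)}}{1-2^{1-\alpha}},&0<\alpha<2,\ \alpha\ne1.\end{cases}$$
*For $f=e^x$ on $\mathbb R$, $D_\infty(f)=2$.*

*Proof.* By Lemma 2.3 and Corollary 4.3, we only have to compute $\rho$.

Let $x>y>0$ and $c=y/(x-y)$. Let $\pi_c$ be the probability measure on $[0,1]$ with density proportional to $\Gamma(\frac12,s)(s+c)^{\alpha-2}$. By (2.1),
$$\frac{J_p(x,y)}{J(x,y)}=\int\gamma_p\,d\pi_c,\qquad\gamma_p(s)=\frac{\Gamma(p,s)}{\Gamma(\frac12,s)}.$$
For $0<p\le\frac12$, the function $\gamma_p$ equals $2q$ on $(0,p]$, equals $2p(1-s)/s$ on $[p,\frac12]$, and equals $2p$ on $[\frac12,1)$. So it is nonincreasing. By symmetry, it is nondecreasing when $p\ge\frac12$.

If $c<c'$, then $d\pi_{c'}/d\pi_c$ is proportional to $((s+c)/(s+c'))^{2-\alpha}$, which increases in $s$. Chebyshev's covariance inequality now shows that $\int\gamma_p\,d\pi_c$ is nonincreasing in $c$ for $p\le\frac12$, and nondecreasing in $c$ for $p\ge\frac12$. In the latter case it is at most its limit as $c\to\infty$, which is $4pq\le1$. Since the ratio equals $1$ at $p=\frac12$, it follows that
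$$\rho(f_\alpha)=\sup_{0<p<1}\ \lim_{c\to0}\int\gamma_p\,d\pi_c .$$

If $\alpha\le0$, then $\int_0^1s^{\alpha-1}ds$ diverges, so $\pi_c$ concentrates at $0$ as $c\to0$. The limit is then $2q$, and $\rho=2$.

If $0<\alpha<2$, the limit is $J_p(1,0)/J(1,0)$. For $\alpha=1$, use (2.3). For $\alpha\ne1$,
$$J_p(1,0)=\frac{p-p^\alpha}{\alpha(\alpha-1)} .$$
Its maximum is attained at $p=\alpha^{1/(1-\alpha)}$ and equals $p/\alpha^2$. Dividing by $J(1,0)$ gives the stated value.

Finally, for $f=e^x$ and $0<p<1$, we have $J_p(0,y)\to p$ as $y\to-\infty$. Hence $\rho=2$. ∎

The case $\alpha=0$ says that the min-max Itakura-Saito metric of [7, Theorem 4.10], with unit weights, has Euclidean distortion exactly $\sqrt2$ in unbounded dimension. Here $M$ is twice the Chernoff information between centered Gaussian distributions with diagonal precision matrices. For $f=e^x$, $M$ is the Chernoff-Hellinger divergence [1] between the vectors $(e^{x_i})$ and $(e^{y_i})$. Its square root also has distortion exactly $\sqrt2$.

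### 4.3. Capacity

In this subsection $f=x\log x$. We show that restricting to probability vectors does not change the constant, and we estimate the effect of the alphabet size.

**Lemma 4.5.** *Let $X\subset[0,\infty)^N$ be finite, and write $|x|=\sum_ix_i$. For large $t$, put $\hat x=(x/t,\,1-|x|/t)\in\Delta_{N+1}$. Then $t\,C(\hat x,\hat y)\to M(x,y)$ on $X\times X$ as $t\to\infty$. Consequently $D(X,M)\le D(\Delta_{N+1},C)$.*

*Proof.* By homogeneity,
$$tJ_p(\hat x,\hat y)=J_p(x,y)+J_p(t-|x|,\,t-|y|).$$
By (2.1), the last term is $O(1/t)$ uniformly in $p$. This proves the first statement. If $K$ is Euclidean and $C/D\le K\le C$, then any subsequential limit of $tK(\hat x,\hat y)$ is Euclidean and lies between $M/D$ and $M$. ∎

**Theorem 4.6.** *There is an absolute constant $c_0$ such that, for all $n\ge2$,*
$$\frac2{e\log2}-\frac{c_0}{\sqrt{\log n}}\le D(\Delta_n,C)\le\frac2{e\log2}.$$
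*Hence the least Euclidean distortion of $\sqrt C$ valid for all finite alphabets is*
$$\sqrt{\frac2{e\log2}}=1.0302\ldots,$$
*and the Jensen-Shannon embedding attains it.*

*Proof.* By continuity, $J$ is Euclidean on $[0,\infty)$ and $m\le\frac2{e\log2}J$ there. Summing over the components gives (1.1) and the upper bound.

For the lower bound we may assume $n\geq5$. Let $\ell$ be the largest integer with $4^\ell+1\le n$, and put $N=4^\ell$ and $r=\lceil\sqrt\ell\,\rceil+1$. Let $S$ consist of the points $z_i=(i/r)^2$, $0\le i\le r$. Let $w$ be the unit flow on the cycle
$$1\to0=z_0\to z_1\to\dots\to z_r=1,$$
and put $\tilde w(x,y)=\frac12(w(x,y)+w(y,x))$.

The inequality $\log t\le t-1$ gives
$$J(x,y)\le\frac{(x-y)^2}{2(x+y)}\le(\sqrt x-\sqrt y)^2.$$
Together with (2.3) and the symmetry of $\tilde w$, this yields
$$\Phi(w)\ge\frac1e,\qquad\Phi(\tilde w)=\langle w,J\rangle\le\frac{\log2}2+\frac1r .$$

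Take $D>D(\Delta_n,C)$. By Lemma 4.5, the hypothesis of Lemma 4.1 holds on $S^N$. The resulting kernel $k$ is symmetric, so $\langle w,k\rangle=\langle\tilde w,k\rangle$. Applying (4.1) to both flows gives
$$\frac1{eD}\le\frac{\log2}2+\frac1r+2\delta .$$
Here $\mu\le1/e$, so both $1/r$ and $\delta$ are $O(\ell^{-1/2})$. The result follows. ∎

### 4.4. Other powers of the divergence

The metric obtained from capacity in [7] is $C^{1/e}$. Small powers of a metric are often Euclidean, so one might hope for an isometric embedding after lowering the exponent. We show that this never succeeds in all dimensions, except for quadratic $f$.

Write $g_{xy}(p)=J_p(x,y)$ for $x,y\in\Omega$. Let $\mathcal C$ be the closure in $C[0,1]$ of the convex cone generated by these functions. Its members are nonnegative and concave, so $\|g\|=\max g$. The cone is invariant under the reflection $g^*(p)=g(1-p)$. By (2.1), it contains $g_0(p)=p(1-p)$.

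We shall use one elementary fact. If $h\in\mathcal C$ has a unique maximizer $p_h$ and $g\in\mathcal C$, then
$$\|g+\lambda h\|=\lambda\|h\|+g(p_h)+o(1)\qquad(\lambda\to\infty). \tag{4.3}$$
Indeed, evaluation at $p_h$ gives the lower bound. The upper bound holds because the maximizers of $g+\lambda h$ tend to $p_h$.

The next lemma gives a negative definite function on a semigroup with involution, in the sense of [5].

**Lemma 4.7.** *Let $\theta>0$, and suppose that $M^\theta$ is Euclidean on $\Omega^n$ for every $n$. If $g_1,\dots,g_d\in\mathcal C$, $u_1,\dots,u_d\in\Omega$ and $\sum_ic_i=0$, then*
$$\sum_{i,j}c_ic_j\,\|g_{u_iu_j}+g_i+g_j^*\|^\theta\le0. \tag{4.4}$$

*Proof.* By continuity, we may assume that each $g_i$ is a finite combination of functions $g_{xy}$ with nonnegative rational coefficients. Then there are an integer $t\geq1$ and vectors $a_i,b_i$ such that $tg_i(p)=J_p(a_i,b_i)$.

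Fix $r\ge1$. We construct vectors $x^{i,\kappa}$ for $i\le d$ and $\kappa\le r$. Their components are divided into one common block of length $t$ and one block for each pair $(j,\kappa')$. The vector $x^{i,\kappa}$ equals $(u_i,\dots,u_i)$ on the common block, $a_i$ on block $(i,\kappa)$, and $b_j$ on every other block $(j,\kappa')$. For distinct index pairs,
$$M(x^{i,\kappa},x^{j,\kappa'})=t\,\|g_{u_iu_j}+g_i+g_j^*\|.$$
Apply (2.2) with coefficient $c_i/r$ at $x^{i,\kappa}$. This shows that the left side of (4.4) is at most $\frac1r\sum_ic_i^2\|g_i+g_i^*\|^\theta$. Now let $r\to\infty$. ∎

**Theorem 4.8.** *Let $f\in C^2(\Omega)$ with $f''>0$, and suppose that $f$ is not a quadratic polynomial. For every $\theta>0$ there is an $n$ such that $M^\theta$ is not Euclidean on $\Omega^n$. Likewise, for every $\theta>0$ there is an $n$ such that $C^\theta$ is not Euclidean on $\Delta_n$.*

*Proof.* The second statement follows from the first by Lemma 4.5. For the first, suppose that $M^\theta$ is Euclidean in every dimension. There are two cases.

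*Case 1: $f''$ is affine and not constant.* Take every $g_i$ equal to $\lambda g_0$ in (4.4). By (4.3),
$$\|g_{u_iu_j}+2\lambda g_0\|^\theta=(\lambda/2)^\theta+\theta(\lambda/2)^{\theta-1}\big(J(u_i,u_j)+o(1)\big).$$
The constant term drops out of (4.4). Letting $\lambda\to\infty$ shows that $J$ is Euclidean on $\Omega$.

In this case, however, (2.1) gives $J(x,y)=\frac18(x-y)^2f''(\frac{x+y}2)$. Since $\sqrt{f''}$ is strictly concave,
$$\sqrt{J(z-t,z)}+\sqrt{J(z,z+t)}<\sqrt{J(z-t,z+t)}$$
for small $t>0$. This contradicts the triangle inequality.

*Case 2: $f''$ is not affine.* We construct $g_1,g_2\in\mathcal C$ with different maxima, for which all four functions $g_i+g_j^*$ have the same maximum.

First, some $g=g_{xy}$ satisfies $g''(\frac12)\ne-8g(\frac12)$. Otherwise we would have
$$f(z+t)+f(z-t)-2f(z)=t^2f''(z)$$
whenever $z\pm t\in\Omega$. Differentiating twice in $t$ would show that the continuous function $f''$ is midpoint affine, and hence affine. Put
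$$a=g+g^*,\qquad b=4a(\tfrac12)\,g_0 .$$
Both functions are symmetric about $\frac12$. They have the same value there, but different second derivatives. So for some $\eta>0$ we have $a(p)\ne b(p)$ whenever $0<|p-\frac12|<\eta$.

Next, some $g_{x'y'}$ has nonzero derivative at $\frac12$. Otherwise $f(z+t)-f(z-t)=2tf'(z)$ identically, and differentiating twice in $t$ would make $f''$ constant. Add a large multiple of $g_0$ to $g_{x'y'}$. We obtain a strictly concave $h\in\mathcal C$ with $0<|p_h-\frac12|<\eta$. By (4.3), for large $\lambda$ the functions
$$g_1=a+\lambda h,\qquad g_2=b+\lambda h$$
satisfy $\|g_1\|\ne\|g_2\|$.

The functions $g_i+g_j^*$, $i,j\in\{1,2\}$, are concave and symmetric, and they agree at $\frac12$. So they have a common maximum $E$. In (4.4), take $g_3=0$, $u_1=u_2=u_3$ and $(c_1,c_2,c_3)=(1+t,-1,-t)$. This gives
$$t^2E^\theta-2t\big((1+t)\|g_1\|^\theta-\|g_2\|^\theta\big)\le0\qquad\text{for all real }t.$$
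The coefficient of $t$ must vanish, so $\|g_1\|=\|g_2\|$. This is a contradiction. ∎

**Remark 4.9.** We have not determined $D_n(f)$ for fixed $n\ge2$, or the true rate of convergence in Theorem 4.6. Theorem 4.8 shows that $C^{1/e}$ has no isometric Euclidean embedding on large alphabets, but it does not give the exact distortion of that metric.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 3.1.** By (2.3) and (3.1), $\psi\ge0$ on $\mathbb R$. The function $\psi$ is even and analytic in the strip $|\operatorname{Im}u|<\pi$. It extends continuously to the closed strip, except at $\pm i\pi$. Since $u\coth u=u+2u/(e^{2u}-1)$, we have
$$\psi(u)=O\big(|u|e^{-|\operatorname{Re}u|}\big)$$
uniformly in the closed strip as $|\operatorname{Re}u|\to\infty$.

Near $i\pi$, write $u=i\pi+v$ with $\operatorname{Im}v\le0$. Then $u\coth u=i\pi/v+O(1)$ and $\operatorname{Re}(i\pi/v)\le0$. So $\exp(u\coth u-1)$ stays bounded, and $\psi(u)=O(1/|v|)$.

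Let $\hat\psi(\xi)=\int\psi(t)e^{i\xi t}dt$. Shifting the contour by $\pm iy$, where $0<y<\pi$, and averaging gives
$$\hat\psi(\xi)\cosh(\xi y)=\int\operatorname{Re}\psi(t+iy)\cos(\xi t)\,dt .$$
Subtract the same identity at $\xi=0$, and let $y\to\pi$. The factor $1-\cos\xi t$ cancels the singularity at $t=0$, so dominated convergence applies. We obtain
$$\hat\psi(\xi)\cosh(\pi\xi)=\hat\psi(0)+\int\big(-\operatorname{Re}\psi(t+i\pi)\big)(1-\cos\xi t)\,dt .$$

For real $t\ne0$, direct substitution gives
$$-\operatorname{Re}\psi(t+i\pi)=\psi(t)+e^{t\coth t-1}\big(1+\cos(\pi\coth t)\big)\ge0 .$$
Also $\hat\psi(0)=\int\psi\ge0$. Thus $\hat\psi\ge0$, and $\psi$ is positive definite. ∎

**Proof of Lemma 4.1.** Write $K(x,y)=\|F(x)-F(y)\|^2$ with $F:S^N\to H$. Give $S^N$ the uniform measure, and let $X$ be a uniform random point.

Split $L^2(S)$ into the constants and the functions of mean zero. This splits $L^2(S^N;H)$ into orthogonal subspaces $V_A$, where $A\subset\{1,\dots,N\}$ is the set of factors of mean zero. Let $F_d$ be the projection of $F$ onto $\bigoplus_{|A|=d}V_A$, and put $a_d=\|F_d\|^2$.

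*Step 1: choice of the noise level.* Let $E_j$ average over the $j$th component, and let $X^{(j)}$ be $X$ with that component resampled. Since $K(X,X^{(j)})\le\mu$,
$$\sum_dd\,a_d=\sum_j\|F-E_jF\|^2=\frac12\sum_j\mathbb E\,K(X,X^{(j)})\le\frac{\mu N}2 .$$
Put $R(\varepsilon)=\sum_d\min(\varepsilon d,1)^2a_d$. For every $d\ge1$,
$$\sum_{i\ge1}2^i\min(2^{-i}d,1)^2\le\sum_{2^i<d}2^i+d^2\sum_{2^i\ge d}2^{-i}\le4d .$$
Hence $\sum_{i=1}^\ell2^iR(2^{-i})\le2\mu N$. We can therefore fix $\varepsilon=2^{-i}$, with $1\le i\le\ell$, such that
$$R(\varepsilon)\le\frac{2\mu\varepsilon N}\ell,\qquad\varepsilon N\ge2^\ell . \tag{A.1}$$

Let $\bar F=\sum_{d\le1/\varepsilon}F_d$. Write $X^{j\to x}$ for $X$ with its $j$th component replaced by $x$, and define
$$k(x,y)=\frac1N\sum_{j=1}^N\mathbb E\,\|\bar F(X^{j\to x})-\bar F(X^{j\to y})\|^2 .$$
This kernel is Euclidean on $S$. Neither $\varepsilon$ nor $k$ depends on a flow.

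*Step 2: the displacement in Hilbert space.* Given a flow $w$, put
$$(Lh)(x)=\sum_yw(x,y)\big(h(x)-h(y)\big).$$
The matrices $I-L$ and $I-\varepsilon L$ are doubly stochastic. So they are contractions on $L^2(S)$, and $\|L\|\le2$. Moreover, $L$ annihilates constants and its range has mean zero.

Let $L_j$ be $L$ acting on the $j$th component, and put
$$T=\prod_j(I-\varepsilon L_j),\qquad\Lambda=\sum_jL_j .$$
Each $L_j$ preserves $V_A$, and vanishes on it if $j\notin A$. On $V_A$, telescoping gives
$$I-T-\varepsilon\Lambda=\sum_{j\in A}\varepsilon L_j\Big(\prod_{i\in A,\ i<j}(I-\varepsilon L_i)-I\Big).$$
A product of $b$ of the contractions $I-\varepsilon L_i$ is within $2\varepsilon b$ of $I$. So the displayed operator has norm at most $2\varepsilon^2|A|^2$. We use this bound when $|A|\le1/\varepsilon$, and $\|I-T\|\le2$ otherwise. The result is
$$\big|\langle F,(I-T)F\rangle-\varepsilon\langle\bar F,\Lambda\bar F\rangle\big|\le2R(\varepsilon). \tag{A.2}$$

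Obtain $Y$ from $X$ by changing the components independently, a component $x$ becoming $y\ne x$ with probability $\varepsilon w(x,y)$. Then $Y$ is also uniform, and
$$\mathbb E\,K(X,Y)=2\langle F,(I-T)F\rangle .$$
Since $w$ has equal row and column sums, every $h:S\to H$ satisfies
$$2\langle h,Lh\rangle=\frac1{|S|}\sum_{x,y}w(x,y)\|h(x)-h(y)\|^2 .$$
It follows that $2\langle\bar F,\Lambda\bar F\rangle=N\langle w,k\rangle/|S|$. With $\tau=|S|/(\varepsilon N)$, equations (A.1) and (A.2) give
$$\big|\tau\,\mathbb E\,K(X,Y)-\langle w,k\rangle\big|\le4\tau R(\varepsilon)\le\frac{8\mu|S|}\ell . \tag{A.3}$$

*Step 3: the displacement in the divergence.* For $x\ne y$, let $N_{xy}$ count the indices $j$ with $(X_j,Y_j)=(x,y)$. Then
$$M(X,Y)=\max_p\sum_{x\ne y}N_{xy}J_p(x,y).$$
The variable $N_{xy}$ is binomial with mean $w(x,y)/\tau$, and its variance is at most its mean. Use $0\le J_p\le\mu$, the Cauchy-Schwarz inequality and $\sum_{x,y}w(x,y)\le|S|$. We get
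$$\mathbb E\,\big|\tau M(X,Y)-\Phi(w)\big|\le\mu\sum_{x\ne y}\sqrt{\tau\,w(x,y)}\le\frac{\mu|S|^2}{\sqrt{\varepsilon N}}\le\frac{\mu|S|^2}{2^{\ell/2}} . \tag{A.4}$$

Since $M/D\le K\le M$ and $D\ge1$, inequalities (A.3) and (A.4) imply (4.1). No derivative of $f$ was used, so the proof also covers $0\in S$ when $f=x\log x$. ∎

## References

[1] E. Abbe and C. Sandon, *Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery*, Proc. IEEE FOCS, 2015.

[2] A. Abdullah and S. Venkatasubramanian, *A directed isoperimetric inequality with application to Bregman near neighbor lower bounds*, Proc. ACM STOC, 2015; arXiv:1404.1191.

[3] S. Acharyya, A. Banerjee and D. Boley, *Bregman divergences and triangle inequality*, Proc. SIAM Int. Conf. Data Mining, 2013.

[4] A. Akopyan, H. Edelsbrunner, Ž. Virk and H. Wagner, *Tight bounds between the Jensen-Shannon divergence and the minmax divergence*, Entropy, 27(8), 854, 2025.

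[5] C. Berg, J.P.R. Christensen and P. Ressel, *Harmonic Analysis on Semigroups*, Springer, 1984.

[6] P. Chen, Y. Chen and M. Rao, *Metrics defined by Bregman divergences*, Commun. Math. Sci., 6(4), 915–926, 2008.

[7] P. Chen, Y. Chen and M. Rao, *Metrics defined by Bregman divergences: Part 2*, Commun. Math. Sci., 6(4), 927–948, 2008.

[8] D.M. Endres and J.E. Schindelin, *A new metric for probability distributions*, IEEE Trans. Inform. Theory, 49, 1858–1860, 2003.

[9] B. Fuglede and F. Topsøe, *Jensen-Shannon divergence and Hilbert space embedding*, Proc. IEEE ISIT, 2004.

[10] S. Khot and A. Naor, *Nonembeddability theorems via Fourier analysis*, Math. Ann., 334, 821–852, 2006.

[11] E.E. Majani, *A Model for the Study of Very Noisy Channels, and Applications*, Ph.D. thesis, California Institute of Technology, 1988.

[12] F. Nielsen, *Revisiting Chernoff information with likelihood ratio exponential families*, Entropy, 24, 2022; arXiv:2207.03745.

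[13] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[14] I.J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc., 44, 522–536, 1938.

[15] N. Shulman and M. Feder, *The uniform distribution as a universal prior*, IEEE Trans. Inform. Theory, 50, 1356–1362, 2004.
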